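# Chains of stationary points in a high-dimensional random landscape: Quenched many-point complexity, clustering, and a criterion for memoryless jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the stationary points of the pure spherical $p$-spin model at prescribed overlaps with any finite number of previously sampled ones. We prove that the quenched complexity equals the two-point complexity on a family of special lines, one for each earlier point, and that it is generically smaller than the annealed complexity elsewhere. We also prove that a walk on stationary points visits only typical points if and only if the reverse of each jump has non-negative complexity. In particular, descending and iso-energetic walks of any fixed length are memoryless. The results hold for every $p\ge3$ in an interval of energies above the ground state. For $p=3$ this interval covers 86% of the range between the ground state and the threshold, and we prove that clustering occurs in it.

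---

At low temperature a glassy system moves by rare jumps between local minima. Effective models of this motion usually assume that the surroundings of the current minimum do not depend on how it was reached. In the spherical $p$-spin model this assumption can be tested by counting stationary points.

Pacco, Rosso and Ros [1] carried out the test for two consecutive jumps, with a replica calculation of the three-point complexity (see also [2]). They found that it reduces to the two-point complexity on two lines in the plane of overlaps, and that elsewhere it is generically below its annealed value. From a numerical study at $p=3$ they concluded that stationary points can cluster near a deep minimum, and that iso-energetic jumps are memoryless.

Here we pass from three points to arbitrarily many, and give proofs that use no replicas. We also find the exact condition under which a jump leaves no trace in the landscape around its arrival point. To our knowledge, even the quenched two-point complexity had previously been obtained only with replicas.

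Sec. I presents the model, and Secs. II and III the definitions. The complexity results are in Sec. IV, the memory criterion in Sec. V, and the remaining questions in Sec. VI. The Appendices contain the proofs.

## I. The model

Fix $p\ge3$. Let $T$ be a random symmetric $p$-tensor on $\mathbb R^N$ with density proportional to $e^{-N\|T\|^2}$, where $\|\cdot\|$ is the Frobenius norm. For a unit vector $\sigma$ put $\mathcal E(\sqrt N\sigma)=N\langle T,\sigma^{\otimes p}\rangle$. The covariance is $\frac N2(\sigma\cdot\sigma')^p$, as in [1].

The point $\sigma$ is stationary with energy (density) $\epsilon$ exactly when $T\sigma^{p-1}=\epsilon\sigma$. Its Hessian is then $\mathcal H=p(p-1)T\sigma^{p-2}-p\epsilon$, restricted to $\sigma^\perp$.

With $\rho$ the semicircle law on $[-2,2]$, set

$$z=\sqrt{\tfrac{2p}{p-1}}\,|\epsilon|,\qquad \Omega(z)=\int\log|z-x|\,\rho(dx),$$

$$\varphi(\epsilon)=\tfrac12+\tfrac12\log(p-1)+\Omega(z),\qquad \Sigma(\epsilon)=\varphi(\epsilon)-\epsilon^2 .$$

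The function $\Sigma$ increases strictly for $\epsilon<0$ and vanishes at the ground state energy $\epsilon_{\rm gs}$. The threshold $\epsilon_{\rm th}<0$ corresponds to $z=2$.

For $\epsilon\in(\epsilon_{\rm gs},\epsilon_{\rm th})$, the mean number of stationary points with energy below $\epsilon$ is $e^{N\Sigma(\epsilon)+o(N)}$ [3]. The ratio of this number to its mean tends to one in probability [4, Corollary 2].

## II. The two-point and many-point complexity

### A. Previous results

The annealed two-point complexity goes back to Cavagna, Giardina and Parisi [5]. Ros, Biroli and Cammarota [6] obtained the same value from a quenched replica calculation, and Kent-Dobias [7] treated mixed models.

The closest rigorous works are Subag's second moment calculation [4] and his study of the landscape conditioned on a stationary point [8]. Second moment methods for mixed models were developed in [9, 10].

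### B. The annealed complexity

Let $X=(\sigma_0,\dots,\sigma_n)$ be linearly independent unit vectors, with assigned energies $\epsilon_a$ and overlaps $Q_{ab}=\sigma_a\cdot\sigma_b$. We call the energies and overlaps the *parameters* of $X$. Define

$$\mathcal C(X)=\min\{\|T\|^2:\ T\sigma_a^{p-1}=\epsilon_a\sigma_a\text{ for all }a\},$$

$$\Theta(X)=\sum_a\varphi(\epsilon_a)+\frac12\log\frac{\det(Q_{ab})}{\det(Q_{ab}^{p-1})}-\mathcal C(X).\tag{1}$$

Both depend only on the parameters. Explicitly, $\mathcal C=v^\top\Gamma^{-1}v$, where

$$v_{ab}=\epsilon_aQ_{ab},\qquad p\,\Gamma_{ab,cd}=Q_{ac}^{p-1}Q_{bd}+(p-1)Q_{ac}^{p-2}Q_{ad}Q_{bc}.$$

The annealed complexity of the last point is

$$\Sigma_A^{(n+1)}=\Theta(\sigma_0,\dots,\sigma_n)-\Theta(\sigma_0,\dots,\sigma_{n-1}).$$

For $n=2$ it is the doubly-annealed complexity of [1]. For $n=1$ it is the two-point complexity $\Sigma^{(2)}(\epsilon_1,q|\epsilon_0)$. The symmetry of $\Theta$ gives

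$$\Sigma(\epsilon_0)+\Sigma^{(2)}(\epsilon_1,q|\epsilon_0)=\Sigma(\epsilon_1)+\Sigma^{(2)}(\epsilon_0,q|\epsilon_1).\tag{2}$$

### C. The quenched complexity

Fix energies $\epsilon_0,\dots,\epsilon_n$, a positive definite overlap matrix $Q$, and widths $\eta_0,\dots,\eta_n$. We sample points one after another in a single realization of the landscape.

Given $\sigma_0,\dots,\sigma_{k-1}$, consider the stationary points $\sigma$ with energy within $\eta_k$ of $\epsilon_k$ and with $|\sigma\cdot\sigma_b-Q_{kb}|<\eta_k$ for all $b<k$. Let $\mathcal N_k$ be their number, and choose $\sigma_k$ uniformly among them. The quenched complexity is the typical value of $N^{-1}\log\mathcal N_n$. For $n=2$ this is the ensemble of [1], with windows in place of delta functions.

An event holds *with high probability* (w.h.p.) if its failure probability vanishes under the successive upper limits $N\to\infty$, $\eta_0\to0$, $\eta_1\to0$, and so on up to the last width.

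We say that $\sigma_k$ lies on the *line through* $\sigma_a$, $a<k$, if for some $q$

$$Q_{kb}=q\,Q_{ab}\quad\text{for all }b<k.\tag{3}$$

Equivalently, its projection on the span of the earlier points is $q\sigma_a$. For $k=2$ these are the two special lines of [1].

## III. Landscape's geometry: regular jumps and typical points

**Regular jumps.** A *jump* $(\epsilon,q|\epsilon_0)$ consists of two energies in $(\epsilon_{\rm gs},\epsilon_{\rm th})$ and an overlap $q\in[0,1)$. Consider two arrival points of energy $\epsilon$,

$$\sigma=q\sigma_0+\sqrt{1-q^2}\,u,\qquad\sigma'=q\sigma_0+\sqrt{1-q^2}\,u',$$

where $u,u'\perp\sigma_0$ are unit vectors with $u\cdot u'=r$. By (1),

$$\Theta(\sigma_0,\sigma,\sigma')-\Theta(\sigma_0)=2\Sigma^{(2)}(\epsilon,q|\epsilon_0)+\Delta(r)-\ell(r),\tag{4}$$

where

$$\Delta(r)=2\mathcal C(\sigma_0,\sigma)-\epsilon_0^2-\mathcal C(\sigma_0,\sigma,\sigma'),$$

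$$\ell(r)=\frac12\log\frac{1-\tau(r)^2}{1-r^2},\qquad\tau(r)=\frac{(q^2+(1-q^2)r)^{p-1}-q^{2p-2}}{1-q^{2p-2}}.$$

The jump is *regular* if $\sup_{0<r<1}\Delta(r)/\ell(r)<1$. This means that aligning two arrival points costs more entropy than it gains in Gaussian weight.

**Typical points.** A property $\mathcal A(T,\sigma)$ is *$c$-rare* at level $k$ if the expected number of stationary points that have it, and have energy within $\eta_k$ of $\epsilon_k$, is at most $e^{N(\Sigma(\epsilon_k)-c)}$.

A sampled point $\sigma_k$ is *typical* if it exists w.h.p. and, for every $c>0$, the supremum of $\mathbb P(\mathcal A(T,\sigma_k))$ over $c$-rare properties vanishes in the limit above. Such a point has every feature shared by all but an exponentially small fraction of the stationary points of its energy.

## IV. The many-point complexity: results

### A. The range of energies

**Theorem 1.** *For every $p\ge3$ there is $\epsilon_c(p)\in(\epsilon_{\rm gs},\epsilon_{\rm th})$ such that every jump with $\epsilon\le\epsilon_c(p)$ and $\Sigma^{(2)}(\epsilon,q|\epsilon_0)\ge0$ is regular. One can take $\epsilon_c(3)=-1.157$.*

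No further restriction is placed on the overlap or on the departure energy. For comparison, $\epsilon_{\rm gs}\approx-1.1717$ and $\epsilon_{\rm th}\approx-1.1547$ when $p=3$. Appendix C also gives an explicit sufficient condition for regularity above $-1.157$.

### B. The quenched complexity

**Theorem 2.** *Let $p\ge3$, $n\ge1$ and $\epsilon_0\in(\epsilon_{\rm gs},\epsilon_{\rm th})$. Suppose that each $\sigma_k$, $1\le k<n$, lies on the line through some earlier point, and that the jump from that point is regular and has positive two-point complexity. Then $\sigma_0,\dots,\sigma_{n-1}$ exist w.h.p., and the following hold for every $\gamma>0$.*

*(i) For any energy and overlaps of $\sigma_n$, w.h.p. $\mathcal N_n\le\exp N(\Sigma_A^{(n+1)}+\gamma)$.*

*(ii) If $\sigma_n$ lies on the line through $\sigma_a$, and the jump $(\epsilon_n,q|\epsilon_a)$ is regular with positive complexity, then w.h.p.*

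$$\Big|\frac1N\log\mathcal N_n-\Sigma^{(2)}(\epsilon_n,q|\epsilon_a)\Big|\le\gamma .$$

*(iii) Fix $Q$ such that $\sigma_n$ lies on none of the lines. For all $(\epsilon_0,\dots,\epsilon_n)$ outside at most two hyperplanes, there is $c>0$ such that w.h.p. $\mathcal N_n\le\exp N(\Sigma_A^{(n+1)}-c)$.*

The history may be a chain, a star, or any other tree, and its points need not be typical. By Theorem 1, the regularity assumptions hold automatically when the arrival energies are at most $\epsilon_c(p)$.

### C. Clustering

Following [1], *clustering* means that $\sigma_1$ has exponentially many neighbours of energy $\epsilon_2$ at an overlap beyond the largest $q'$ with $\Sigma^{(2)}(\epsilon_2,q'|\epsilon_1)\ge0$.

**Corollary.** *For $p=3$, clustering occurs at $\epsilon_0=-1.167$, $\epsilon_1=\epsilon_2=-1.1573$ and $Q_{01}=0.65$.*

These parameters are among those studied numerically in [1].

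*Proof.* Put $\sigma_2$ on the line through $\sigma_0$ with $q=0.65$, so that $Q_{12}=0.4225$. Eq. (1) gives $\Sigma^{(2)}(\epsilon_1,0.65|\epsilon_0)\approx1.6\times10^{-4}>0$. By Theorems 1 and 2 this is the quenched complexity of $\sigma_2$.

On the other hand,

$$\Sigma^{(2)}(\epsilon_1,q'|\epsilon_1)=\Sigma(\epsilon_1)-\tfrac12\log(1+q'^2)+2\epsilon_1^2\Big(\frac{q'}{1+q'}\Big)^3 .$$

Its derivative has the sign of $6\epsilon_1^2-(1+q')^4/[q'(1+q'^2)]$, which increases on $(0,1)$. The maximum on $[0.4225,1]$ is therefore at an endpoint. The endpoint values are approximately $-4.0\times10^{-4}$ and $-2.0\times10^{-4}$, both negative. ∎

## V. Memoryless jumps

In a *free walk* only consecutive overlaps are prescribed. The point $\sigma_0$ is sampled as before. Then $\sigma_k$ is uniform among the stationary points whose energy is within $\eta_k$ of $\epsilon_k$ and whose overlap with $\sigma_{k-1}$ is within $\eta_k$ of $q_k\in[0,1)$.

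**Theorem 3.** *Let $\epsilon_0,\dots,\epsilon_n\in(\epsilon_{\rm gs},\epsilon_c(p)]$, and suppose that every jump of the free walk has positive two-point complexity. Then $\sigma_0,\dots,\sigma_n$ are all typical if and only if*

$$\Sigma^{(2)}(\epsilon_k,q_k|\epsilon_{k-1})\ \ge\ \Sigma(\epsilon_k)-\Sigma(\epsilon_{k-1}),\qquad k=1,\dots,n.\tag{5}$$

*When (5) holds, the following are true w.h.p. for every $\gamma>0$.*

*(a) For fixed $\epsilon$ and $q\in[0,1)$, the number of points available for a further jump $(\epsilon,q|\epsilon_n)$ is at most $\exp N(\Sigma^{(2)}(\epsilon,q|\epsilon_n)+\gamma)$. It is at least $\exp N(\Sigma^{(2)}(\epsilon,q|\epsilon_n)-\gamma)$ if that jump is regular with positive complexity.*

*(b) For all $j<k$, $\ |\sigma_j\cdot\sigma_k-q_{j+1}\cdots q_k|\le\gamma$.*

By (2), condition (5) says that the reverse jump has non-negative complexity. It holds automatically when $\epsilon_k\le\epsilon_{k-1}$. Descending and iso-energetic walks in this range thus show neither accumulation nor clustering, whatever their length.

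An ascending jump violates (5) once its complexity is small enough, as happens for jumps to nearly the closest available points. The arrival point then has a neighbour, namely the departure point, of a kind that typical points lack. The clustering criterion of [1] asks for exponentially many anomalous neighbours, so it need not detect this form of memory.

## VI. Conclusions

The reduction to the two-point complexity holds after histories of any finite size, and memory is decided by the two-point inequality (5).

Several questions remain open. Away from the special lines we prove upper bounds only, and do not establish the replica value of [1]. For $p\ge4$ our $\epsilon_c(p)$ is not explicit, and for no $p$ do we cover all jumps up to the threshold. Finally, the theorems concern the geometry of the landscape. Deducing transition rates for Langevin dynamics would also require control of the barriers.

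## Appendix A: The annealed calculation

Write $\mathbb P_X$ and $\mathbb E_X$ for the Gaussian law of $T$ conditioned on $T\sigma_a^{p-1}=\epsilon_a\sigma_a$ for all points of $X$.

These constraints are linearly independent. Indeed, choose linear forms with $L_a(\sigma_b)=\delta_{ab}$. As the linear form $L$ varies, $L_a^{p-1}L$ has arbitrary gradient at $\sigma_a$ and zero gradient at the other points. Hence $\Theta$ is continuous and $\mathcal C$ is analytic in the parameters.

The mean of $\mathbb P_X$ is the minimizer defining $\mathcal C(X)$, and it is supported on $\operatorname{span}X$. Let $\|T\|_{\rm op}$ be the norm of $T$ as a multilinear form. A net argument gives

$$\mathbb P_X(\|T\|_{\rm op}>K)\le e^{-cK^2N}\tag{A1}$$

for all large $K$, locally uniformly in the parameters.

### 1. A Kac–Rice estimate

**Lemma 1.** *Extend a possibly empty family $X$ by a fixed number of points to a family $X'$. Restrict the new parameters to a set $W$, with all parameters in a fixed compact set on which the overlap matrix is positive definite. Let $Z$ count the extensions by stationary points for which an event $\mathcal A(T,X')$ holds. Then, uniformly,*

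$$\mathbb E_XZ\le e^{N[\sup_W\Theta(X')-\Theta(X)]+o(N)}\,\sup_{X'}\mathbb P_{X'}(\mathcal A)^{1/2}.$$

*Suppose also that $W$ is a box of fixed size, that $\mathbb P_{X'}(\mathcal A)\ge\frac12$ on $W$, and that the new Hessians and their inverses are bounded on $\mathcal A$. Then $\mathbb E_XZ\ge e^{N[\inf_W\Theta(X')-\Theta(X)]-o(N)}$.*

*Proof.* For $m$ points, the volume per unit of overlaps is

$$(2\pi e/N)^{mN/2}(\det Q)^{N/2}e^{o(N)}.$$

In each direction orthogonal to their span, the gradients have covariance $pQ_{ab}^{p-1}/2N$. The density of the prescribed gradients and energies is therefore

$$(N/\pi p)^{mN/2}\det(Q_{ab}^{p-1})^{-N/2}e^{-N\mathcal C+o(N)}.$$

The conditional volume and density are ratios of these expressions. It remains to estimate the determinants in the Kac–Rice formula.

Under $\mathbb P_{X'}$, the restriction of each Hessian to $(\operatorname{span}X')^\perp$ is $\sqrt{p(p-1)/2}\,G-p\epsilon$, where $G$ is a GOE matrix with off-diagonal variance $1/N$. By interlacing and Gaussian concentration, a bounded Lipschitz statistic of the Hessian's spectral distribution deviates from its limit by a fixed amount with probability at most $e^{-cN^2}$.

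Truncate $\log|x|$ from below, and use (A1) to discard large operator norms. This shows that every fixed $L^j$ norm of $\det\mathcal H$ is at most

$$(p(p-1)/2)^{N/2}e^{N\Omega(z)+o(N)}.$$

Hölder's inequality gives the upper bound. When $\mathcal H$ and its inverse are bounded, no truncation is needed, and the same concentration gives the lower bound. The three factors multiply to (1). ∎

### 2. Reduction on the special lines

**Lemma 2.** *Let $Y$ consist of points $q\sigma_a+y_i$, where $\sigma_a\in X$ and the $y_i$ are linearly independent and orthogonal to $X$. Then*

$$\Theta(X,Y)-\Theta(X)=\Theta(\sigma_a,Y)-\Theta(\sigma_a).$$

*Proof.* The two determinant ratios are the Gram determinants of the $y_i$ and of the tensors $(q\sigma_a+y_i)^{\otimes(p-1)}-(q\sigma_a)^{\otimes(p-1)}$. Neither involves the other points of $X$.

Let $T_X$ be the minimizer for $X$, and write the minimizer for $(\sigma_a,Y)$ as $\epsilon_a\sigma_a^{\otimes p}+R$. The tensor $R$ is supported on $\operatorname{span}(\sigma_a,Y)$ and satisfies $R\sigma_a^{p-1}=0$. Each of its terms thus has degree at least two in the $y_i$. Hence $R\perp T_X$, and $R\sigma_b^{p-1}=0$ for every $\sigma_b\in X$.

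Also $T_X(q\sigma_a+y_i)^{p-1}=q^{p-1}\epsilon_a\sigma_a$. So $T_X+R$ satisfies all the constraints for $(X,Y)$. It lies in the span of the constraint functionals, and is therefore the minimizer. The increase of $\mathcal C$ equals $\|R\|^2$ on both sides. ∎

### 3. The endpoints $r=0$ and $r=1$

**Lemma 3.** *The ratio $\Delta/\ell$ extends continuously to $(\epsilon_0,\epsilon,q,r)\in\mathbb R^2\times[0,1)\times[0,1]$. In particular, regularity is an open condition. If $\epsilon<\epsilon_{\rm th}$ and $\Sigma^{(2)}\ge0$, then $\Delta(1)<\ell(1)$.*

*Proof.* The function $\tau$ is strictly convex on $[0,1]$, with $\tau(0)=0$ and $\tau(1)=1$. Thus $\ell(r)/r^2$ extends to a positive continuous function, and $\ell(1)=\frac12\log\tau'(1)$.

Near $r=0$, write $T=\epsilon_0\sigma_0^{\otimes p}+R$, with $R$ of degree at least two in $\sigma_0^\perp$. At $\sigma$ we constrain the derivatives of $R$ along $\sigma_0$, along $u$, and along the direction orthogonal to $u$ in $\operatorname{span}(u,u')$. The third functional has target zero and is orthogonal to the first two.

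The first two functionals have inner products $O(r^2)$ with their counterparts at $\sigma'$, and $O(r)$ with the third functional at $\sigma'$. Taking a Schur complement gives $\Delta=O(r^2)$. By analyticity, $\Delta/r^2$ is jointly continuous.

Near $r=1$, write $\sigma,\sigma'=c\pm td$, with $d$ a unit vector orthogonal to $c$ and $\sigma_0$. The minimizer is even in $d$. Divide the constraint along $d$ by $t$. On even tensors, the constraints then converge as $t\to0$ to those for $(\sigma_0,c)$, together with

$$(p-1)T(c^{p-2},d,d)=\epsilon.$$

This last functional is orthogonal to the others and adds $z^2/4$ to the minimum. The limiting constraints are independent, which proves continuity. It also follows that

$$\ell(1)-\Delta(1)=\Sigma^{(2)}+\frac{z^2}4-\frac12-\Omega(z)=\Sigma^{(2)}+\frac12\int_2^z\sqrt{x^2-4}\,dx$$

for $z\ge2$. This proves the last claim. ∎

## Appendix B: The quenched calculation

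We amplify a second moment estimate by concentration, an idea due to Frieze [11]. We then pass from the conditioned law to the sampled one, in the spirit of the planting argument of Achlioptas and Coja-Oghlan [12].

Below, $o_\eta(1)$ denotes a quantity that vanishes as $N\to\infty$ and then the relevant widths tend to zero.

### 1. Robust stationary points

Fix a large $K$. A stationary point is *robust* if $\|T\|_{\rm op}\le K$ and $\|\mathcal H^{-1}\|\le K$.

**Lemma 4.** *There are $d,C,\theta_0>0$, depending only on $p$ and $K$, with the following properties. Distinct robust points are at distance at least $d$. If $\|T'-T\|\le\theta\le\theta_0$, then $T'$ has a stationary point within $C\theta$, in position and energy, of each robust point of $T$.*

*Proof.* Consider the map $(\sigma,\epsilon)\mapsto(T\sigma^{p-1}-\epsilon\sigma,\,(1-|\sigma|^2)/2)$. Its derivative at a stationary point is

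$$\frac{\mathcal H}p\ \oplus\ \begin{pmatrix}(p-2)\epsilon&-1\\-1&0\end{pmatrix}.$$

At a robust point, the inverse and the local Lipschitz constant of this derivative are bounded independently of $N$. Apply the quantitative inverse function theorem. ∎

Until Sec. B3, fix reference parameters for $X$, a point $\sigma_a\in X$, and a regular jump $(\epsilon,q|\epsilon_a)$ of complexity $\Sigma^{(2)}\ge0$. The *$\eta$-window* consists of the points whose energy and overlaps with $X$ are within $\eta$ of $\epsilon$ and of (3). For two such points, let $u,u'$ be their normalized components orthogonal to $X$, and put $r=u\cdot u'$.

**Lemma 5.** *Let the parameters of $X$ be within $\eta$ of their reference values, and let $Z$ count the robust points in the $\eta$-window. Then*

$$\mathbb E_XZ^2\le e^{N(2\Sigma^{(2)}+o_\eta(1))}.$$

*For each $\beta>0$ there is $c_\beta>0$ such that the expected number of pairs of distinct such points with $r\ge\beta$ is at most $e^{N(2\Sigma^{(2)}-c_\beta+o_\eta(1))}$.*

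*If $X$ is a single point, one may replace $\mathbb E_X$ by the expected sum over all stationary points with energy within $\eta$ of $\epsilon_a$. Both bounds then acquire a factor $e^{N\Sigma(\epsilon_a)}$.*

*Proof.* The sum of $r$ over all ordered pairs is $|\sum u|^2\ge0$. At least $\eta Z^2/(1+\eta)$ pairs therefore have $r\ge-\eta$. By Lemma 4, pairs of distinct points have $r\le1-d^2/4$ once $\eta$ is small.

On this compact range of $r$, Lemmas 1 and 2 and Eq. (4) give the exponent $2\Sigma^{(2)}+\Delta(r)-\ell(r)+o_\eta(1)$. By regularity, $\Delta-\ell\le o_\eta(1)$ there, and $\Delta-\ell\le-c_\beta$ for $r\ge\beta$. The diagonal contributes $\mathbb E_XZ\le e^{N(\Sigma^{(2)}+o_\eta(1))}$, which is absorbed since $\Sigma^{(2)}\ge0$.

For the last statement, apply Lemma 1 with empty base. ∎

**Lemma 6.** *Fix the reference parameters of $X$ and $\epsilon<\epsilon_{\rm th}$. For all $q$ outside a discrete subset of $(-1,1)\setminus\{0\}$, there is $K$ such that $\mathbb P_{X,\sigma}(\sigma\text{ is robust})\to1$, uniformly for parameters near the reference ones.*

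*Proof.* Let $S'=\operatorname{span}(X,\sigma)$. Split the Hessian at $\sigma$ along $S'^\perp\oplus(S'\cap\sigma^\perp)$. The three blocks are independent, since they come from the parts of $T$ of degrees two, one and zero in $S'^\perp$.

The large block is $\sqrt{p(p-1)/2}\,(G+z)$ with $z>2$. Its inverse is bounded with probability tending to one. The off-diagonal block has independent, identically distributed centered rows with covariance of order $1/N$. The small block concentrates at its mean.

The Schur complement thus converges, locally uniformly in probability, to a deterministic matrix. In a Gram–Schmidt basis this matrix is continuous in all parameters and analytic in $q\in(-1,1)$. At $q=0$ it is the identity times

$$\sqrt{p(p-1)/2}\,\Big(z-\int\frac{\rho(dx)}{z-x}\Big)>0.$$

Its determinant therefore has only isolated zeros. Block inversion and (A1) finish the proof. ∎

### 2. A lower bound under the conditioned law

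**Proposition 7.** *Suppose $\Sigma^{(2)}>0$. For each small $\eta>0$ there are $c,\eta'>0$ with the following property. If the parameters of $X$ are within $\eta'$ of their reference values and $N$ is large, then the $\eta$-window contains at least $e^{N(\Sigma^{(2)}-\eta)}$ stationary points with $\mathbb P_X$-probability at least $1-e^{-cN}$.*

*Proof.* By Lemma 3 we may move $q$ so that Lemma 6 applies, the jump stays regular with positive complexity, and both $q$ and $\Sigma^{(2)}$ change by less than $\eta/4$. Fix the resulting $K$. Choose $\theta\le\theta_0$ with $C\theta<\min(\eta/4,d/2)$.

Let $Z$ count the robust points in the $\eta'$-window of the modified jump, and let $A=\{Z\ge\frac12\mathbb E_XZ\}$. For small $\eta'<\eta/4$, Lemmas 1, 2 and 6 give $\frac12\mathbb E_XZ\ge e^{N(\Sigma^{(2)}-\eta)}$. Together with Lemma 5 and the Paley–Zygmund inequality, they give $\mathbb P_X(A)\ge e^{-No_{\eta'}(1)}$. Take $\eta'$ so small that $\mathbb P_X(A)\ge e^{-N\theta^2/4}$.

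Gaussian concentration on the affine support of $\mathbb P_X$ yields

$$\mathbb P_X(A)\ \mathbb P_X(\operatorname{dist}(T,A)\ge\theta)\le e^{-N\theta^2/2}.$$

So $T$ is within $\theta$ of $A$, except with probability $e^{-N\theta^2/4}$. By Lemma 4, the counted points then persist, stay distinct, and remain in the $\eta$-window. ∎

### 3. Proof of Theorem 2

Let $\Sigma_0=\Sigma(\epsilon_0)$. For $k\ge1$, let $\Sigma_k$ be the complexity of the jump leading to $\sigma_k$. We show by induction that w.h.p.

$$\mathcal N_k\ge e^{N(\Sigma_k-\eta_k)}.\tag{B1}$$

For $k=0$ this follows from the results of [3, 4] recalled in Sec. I.

Suppose (B1) holds up to $k$. By Lemma 2, the reference value of $\Theta(\sigma_0,\dots,\sigma_k)$ is $\sum_{j\le k}\Sigma_j$. Given $T$, each history satisfying these lower bounds is sampled with probability at most $\exp[-N\sum_{j\le k}(\Sigma_j-\eta_j)]$. Summing over histories with Lemma 1, we obtain for any event $\mathcal A$

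$$\mathbb P\big(\mathcal A(T,\sigma_0,\dots,\sigma_k)\big)\le\mathbb P(\text{(B1) fails for some }j\le k)+e^{No_\eta(1)}\sup_X\mathbb P_X(\mathcal A)^{1/2}.\tag{B2}$$

The supremum runs over families in the windows. The error $o_\eta(1)$ involves only $\eta_0,\dots,\eta_k$, which tend to zero before $\eta_{k+1}$. Hence Proposition 7 and (B2) give (B1) at $k+1$.

*Parts (i) and (ii).* By Lemma 1 and Markov's inequality, the bound in (i) fails with exponentially small $\mathbb P_X$-probability. So (B2) proves (i). On a line, Lemma 2 gives $\Sigma_A^{(n+1)}=\Sigma^{(2)}$. Together with (B1) at $k=n$, this proves (ii).

*Part (iii).* Let $X=(\sigma_0,\dots,\sigma_{n-1})$, and let $m=\sum_am_a\sigma_a$ be the vector with $m\cdot\sigma_b=Q_{nb}$. At least two of the $m_a$ are nonzero. Since $p\ge3$, the squared distance $v_1$ from $m^{\otimes(p-1)}$ to the span of the $\sigma_a^{\otimes(p-1)}$ is positive. Put $v_2=1-|m|^{2p-2}$.

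Let $h$ be the component of $Tm^{p-1}$ orthogonal to $X$. Under $\mathbb P_X$ its coordinates are independent and centered, with variance $v_1/2pN$.

Under $\mathbb P_{X,\sigma_n}$, the coordinates orthogonal to $\sigma_n$ have variance $v_1v_2/[2pN(v_1+v_2)]$. The remaining coordinate concentrates at a number $b$, which is a linear form in the energies. So $|h|^2$ concentrates exponentially under the two laws, at the respective values

$$\frac{v_1}{2p}\qquad\text{and}\qquad b^2+\frac{v_1v_2}{2p(v_1+v_2)}.$$

These agree only if $b^2=v_1^2/[2p(v_1+v_2)]$, which defines at most two hyperplanes.

Otherwise, let $\mathcal A$ be the event that $|h|^2$ lies in a small fixed neighbourhood of the first value. For small windows, both $\mathbb P_X(\mathcal A^c)$ and $\mathbb P_{X,\sigma_n}(\mathcal A)$ are at most $e^{-c'N}$. Lemma 1 gives

$$\mathbb E_X[\mathcal N_n1_{\mathcal A}]\le\exp N\big(\Sigma_A^{(n+1)}-c'/2+o_\eta(1)\big).$$

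Markov's inequality and (B2) prove (iii) with $c=c'/4$. ∎

### 4. Proof of Theorem 3

By Lemma 1, a property of exponentially small probability under the one-point laws $\mathbb P_\sigma$ is rare. Under $\mathbb P_\sigma$ the Hessian is a shifted GOE matrix with $z>2$, so non-robustness is rare for a suitable fixed $K$. Failure of either bound in (a) is also rare, by Markov's inequality and Proposition 7. Thus typical points are robust w.h.p. and satisfy (a).

*Sufficiency of (5).* The point $\sigma_0$ is typical by (B1). Suppose $\sigma_{k-1}$ is typical. Write $\Sigma_f>0$ and $\Sigma_b\ge0$ for the complexities of the $k$th jump and of its reverse. Both jumps are regular by Theorem 1.

Call a stationary point $\sigma$ at level $k-1$ *good* if it is robust and has at least $e^{N(\Sigma_f-\eta_k)}$ possible successors. Then $\sigma_{k-1}$ is good w.h.p.

Let $\mathcal A$ be $c$-rare at level $k$. For a stationary point $\sigma'$ at that level, let $Z(\sigma')$ be its number of robust predecessors. Apply Lemma 5 to the reverse jump. By the Cauchy–Schwarz inequality and (2),

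$$\begin{aligned}\mathbb E\sum_{\sigma'\in\mathcal A}Z(\sigma')&\le e^{\frac N2(\Sigma(\epsilon_k)-c)}\,e^{\frac N2(\Sigma(\epsilon_k)+2\Sigma_b+o_\eta(1))}\\&=e^{N(\Sigma(\epsilon_{k-1})+\Sigma_f-c/2+o_\eta(1))}.\end{aligned}$$

Let $\mathcal A'$ be the set of good points with at least a fraction $e^{-cN/8}$ of their successors in $\mathcal A$. Each of them contributes at least $e^{N(\Sigma_f-\eta_k-c/8)}$ to the sum. Hence $\mathcal A'$ is $c/4$-rare for small $\eta_k$. Since

$$\mathbb P(\sigma_k\in\mathcal A)\le\mathbb P(\sigma_{k-1}\text{ is not good})+\mathbb P(\sigma_{k-1}\in\mathcal A')+e^{-cN/8},$$

and all bounds are uniform in $\mathcal A$, the point $\sigma_k$ is typical.

*Necessity of (5).* Let $k$ be the first step with $\Sigma_b<0$. Then $\sigma_{k-1}$ is typical, so $\sigma_k$ exists w.h.p. By Lemma 1, the expected number of points at level $k$ with any predecessor is at most $e^{N(\Sigma(\epsilon_k)+\Sigma_b+o_\eta(1))}$. Having a predecessor is therefore rare. But $\sigma_k$ always has one, so it is not typical.

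*Part (b).* For a unit vector $v\perp\sigma_{k-1}$, let $n_v$ count the robust successors with $u\cdot v\ge\gamma$, where $u$ is the normalized component orthogonal to $\sigma_{k-1}$. For these points $|\sum u|^2\ge\gamma^2n_v^2$. So at least $\gamma^2n_v^2/2$ ordered pairs have $r\ge\beta:=\gamma^2/2$.

By Lemma 5, Markov's inequality and typicality of $\sigma_{k-1}$, w.h.p. and simultaneously for all $v$,

$$\tfrac12\gamma^2n_v^2\le n_v+e^{N(2\Sigma_f-c_\beta/2)}.$$

Thus $n_v$ is a vanishing fraction of all successors. Also $\sigma_k$ is robust w.h.p. Take $\pm v$ along the component of $\sigma_j$ orthogonal to $\sigma_{k-1}$. As $\gamma$ is arbitrary, $\sigma_j\cdot\sigma_k-q_k\,\sigma_j\cdot\sigma_{k-1}$ tends to zero in probability. Induction on $k$ gives (b). ∎

## Appendix C: Proof of Theorem 1

### 1. General $p$

Let $\ell_0(r)=\frac12\log[(1-r^{2p-2})/(1-r^2)]$. For two points of equal energy $\epsilon$ and overlap $r$, write

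$$\Theta=2\Sigma(\epsilon)+2\epsilon^2g(r)-\ell_0(r).$$

Here $g$ does not depend on $\epsilon$. This expression is the function $\Psi_p(r,\sqrt2\epsilon,\sqrt2\epsilon)$ of [4]. Lemma 7 of that paper states that

$$u_*^2:=\tfrac{2(p-1)}{p-2}\log(p-1)>2\epsilon_{\rm gs}^2,$$

and that $r=0$ maximizes $\Psi_p$ when $2\epsilon^2\le u_*^2$. Consequently $2\epsilon^2g\le\lambda\ell_0$ for $|\epsilon|\le|\epsilon_{\rm gs}|$, with $\lambda=2\epsilon_{\rm gs}^2/u_*^2<1$.

At $q=0$ we have $\Delta=2\epsilon^2g$ and $\ell=\ell_0$. By Lemma 3 and compactness, there is $q_*>0$ such that all jumps with $q\le q_*$ are regular.

Now take any jump. Split the minimizer for $(\sigma_0,\sigma)$ into even and odd parts $T_\pm$ under the reflection exchanging the two points. For $T_+$, both points are stationary with energy $\bar\epsilon=(\epsilon+\epsilon_0)/2$, so $\|T_+\|^2\ge2\bar\epsilon^2-\lambda\ell_0(q)$. Also $\langle T_-,\sigma^{\otimes p}-\sigma_0^{\otimes p}\rangle=\epsilon-\epsilon_0$, so $\|T_-\|^2\ge(\epsilon-\epsilon_0)^2/2$. It follows that

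$$\Sigma^{(2)}(\epsilon,q|\epsilon_0)\le\Sigma(\epsilon)-(1-\lambda)\ell_0(q).$$

Choose $\epsilon_c\in(\epsilon_{\rm gs},\epsilon_{\rm th})$ with $\Sigma(\epsilon_c)\le(1-\lambda)\ell_0(q_*)$. Since $\ell_0$ increases strictly, $\epsilon\le\epsilon_c$ and $\Sigma^{(2)}\ge0$ force $q\le q_*$. This proves the first assertion.

### 2. Explicit formulas for $p=3$

Put

$$s=q^2,\quad\bar s=1-s,\quad\delta=\frac{1-s}{1+s},\quad t=1-\delta,\quad\omega=\frac{1-r}{1+r}.$$

Choose coordinates with $\sigma_0=(1,0,0)$ and $\sigma,\sigma'=(q,c,\pm c\sqrt\omega)$, where $c^2=\bar s/(1+\omega)$. The minimizing cubic form is

$$\epsilon_0x_0^3+x_0(h_1x_1^2+h_2x_2^2)+h_3x_1^3+h_4x_1x_2^2 .$$

Its squared norm is $\epsilon_0^2+h_3^2+(h_1^2+h_2^2+h_4^2)/3$. The constraints are

$$c^2(h_1+\omega h_2)=3q(\epsilon-q\epsilon_0),\qquad2qh_1+c(3h_3+\omega h_4)=2qh_2+2ch_4=3\epsilon .$$

Minimizing over the one free coefficient gives

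$$\Delta(r)=\frac{\bar s}4(1-\omega)^2\Big[(1-\omega)A^2+\frac{3s(B+A\omega^2)^2}D\Big],$$

where

$$A=\frac{(1-3s)\epsilon+2q^3\epsilon_0}{\bar s^2},\qquad B=\frac{(1+s)\epsilon-2q\epsilon_0}{\bar s^2},$$

$$D=1+s\omega+(1+2s)\omega^2+3s\omega^3 .$$

Note that $A+sB=\epsilon$. Define

$$U=\frac{\bar sA^2}{A^2+3sB^2},\qquad V=\frac{s(A-3B)^2}{A^2+3sB^2}.$$

Using also $\tau(r)=tr+\delta r^2$, we obtain

$$\frac{\Delta(r)}{\Delta(1)}=\frac{(1-\omega)^2\nu}D,\qquad\nu=1+3\omega^2-V\omega^2-U\omega(1+\omega)^2,\tag{C1}$$

$$\ell(r)=\tfrac12\log(1+x),\qquad x=\frac{\delta(1-\omega)^2(1+t\omega)}{(1+\omega)^2}.\tag{C2}$$

Finally, set

$$M=\frac\delta{\log(1+\delta)},\qquad\mu=1+\frac\delta2-M,\qquad\chi=U-(2+s)(M-1).$$

**Lemma 8.** *If $\chi\ge1/90$, then $\Delta(r)/\Delta(1)\le\ell(r)/\ell(1)$ for all $r\in[0,1]$.*

By Lemma 3, any jump with $\Sigma^{(2)}\ge0$ and $\chi\ge1/90$ is then regular. We first deduce the value of $\epsilon_c(3)$.

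Direct expansion gives the two identities

$$U+\frac{(2+s)V}{2(1+s)}-\frac{(2+s)\delta}2=\frac{3s\,((2+s)B-A)^2}{2(1+s)(A^2+3sB^2)}\ge0,\tag{C3}$$

$$3+s-V=\frac{3\bar s\epsilon^2}{4\Delta(1)}.$$

If $\Sigma^{(2)}\ge0$, then $\Delta(1)<\ell(1)=\delta/2M$. The second identity gives $V/[2(1+s)]\le1+\delta/2-3\epsilon^2M/4$. Inserting this in (C3), and using $M\ge\sqrt{1+\delta}$,

$$\chi\ge(2+s)M\Big(\frac{3\epsilon^2}4-1\Big)\ge2\sqrt2\,\Big(\frac{3\epsilon^2}4-1\Big).$$

For $\epsilon\le-1.157$ the right side exceeds $0.0112>1/90$. It remains to prove Lemma 8.

### 3. Proof of Lemma 8

*Step 1: an upper bound on $\nu$.* By (C3), $V\ge2(1+s)\mu-\frac43\chi$. Therefore

$$\nu\le\nu_0-\chi\,\omega\big(1+\tfrac23\omega+\omega^2\big),\tag{C4}$$

where

$$\nu_0=1+3\omega^2-2(1+s)\mu\omega^2-(2+s)\big(\tfrac\delta2-\mu\big)\omega(1+\omega)^2 .$$

*Step 2: a lower bound on $\ell$.* Put

$$y=\frac{\delta-x}{1+\delta}=\frac{\delta\omega\,[4-t(1-\omega)^2]}{(1+\delta)(1+\omega)^2}\in[0,\tfrac12].$$

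Let $\xi\in[0,1]$ have density proportional to $(1+\delta-\delta\xi)^{-1}$. Integration gives

$$\frac{\ell(r)}{\ell(1)}=\frac x\delta\,\mathbb E\frac1{1-y\xi},\qquad\mathbb E\xi=\frac12+\frac\mu\delta .$$

The density is increasing, so $\mathbb E\xi^2\ge\frac23\mathbb E\xi$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac\xi{1-y\xi}\ge\frac{(\mathbb E\xi)^2}{\mathbb E\xi-y\,\mathbb E\xi^2}\ge\frac{\mathbb E\xi}{1-2y/3}.$$

Hence

$$\frac{\ell(r)}{\ell(1)}\ge\frac x\delta\cdot\frac{3-y/2+3\mu y/\delta}{3-2y}.\tag{C5}$$

*Step 3: a polynomial inequality.* Define

$$Y=(1+\delta)^2(1+\omega)^2\Big[(1+\omega)^2\nu_0(3-2y)-(1+t\omega)D\Big(3-\frac y2+\frac{3\mu y}\delta\Big)\Big],$$

$$J=(1+\delta)(1+\omega)^2(3-2y)\ \ge\ 3(1+\omega)^2+\tfrac83\delta .$$

By (C1), (C2), (C4) and (C5), it suffices to show that

$$Y\le\tfrac1{90}(1+\delta)\,\omega(1+\omega)^2\big(1+\tfrac23\omega+\omega^2\big)J.\tag{C6}$$

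Substituting $s=(1-\delta)/(1+\delta)$ gives $Y=\omega^2\sum_{j=0}^6(\delta^2f_j+\mu g_j)\omega^j$. The exact coefficients are listed below, together with $P_j=(12+5\delta)f_j+g_j$.

| $j$ | $f_j$ | $g_j$ | $P_j$ |
|---|---|---|---|
| 0 | $-1.5-3\delta+0.5\delta^2$ | $18+45\delta+24\delta^2+\delta^3$ | $1.5\delta+15\delta^2+3.5\delta^3$ |
| 1 | $-1.5-10\delta+3.5\delta^2$ | $42+105\delta+10\delta^2-13\delta^3$ | $24-22.5\delta+2\delta^2+4.5\delta^3$ |
| 2 | $2-24\delta-2\delta^2$ | $36+160\delta+4\delta^2+8\delta^3$ | $60-118\delta-140\delta^2-2\delta^3$ |
| 3 | $1-18\delta-3\delta^2$ | $36+162\delta-32\delta^2+2\delta^3$ | $48-49\delta-158\delta^2-13\delta^3$ |
| 4 | $-5.5-11\delta-3.5\delta^2$ | $42+45\delta-16\delta^2+17\delta^3$ | $-24-114.5\delta-113\delta^2-0.5\delta^3$ |
| 5 | $-7.5-8\delta+3.5\delta^2$ | $18-11\delta+30\delta^2-13\delta^3$ | $-72-144.5\delta+32\delta^2+4.5\delta^3$ |
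| 6 | $-3+2\delta+\delta^2$ | $6\delta-4\delta^2-2\delta^3$ | $-36+15\delta+18\delta^2+3\delta^3$ |

For $0<\delta\le1$ every $g_j$ is non-negative. Moreover $\mu\le\delta^2/(12+5\delta)$. Indeed, this is equivalent to

$$\frac{\delta(24+10\delta)}{24+22\delta+3\delta^2}-\log(1+\delta)\ge0.$$

The left side vanishes at zero, and its derivative has the sign of $\delta^3(16-9\delta)$. Consequently

$$Y\le\frac{\delta^2\omega^2P}{12+5\delta},\qquad P=\sum_jP_j\omega^j.\tag{C7}$$

From the table, $P_4,P_5,P_6\le0$ and

$$\delta P_0\le20\delta^2,\qquad\delta P_1\le8,\qquad\delta P_2\le8-140\delta^3,\qquad\delta P_3\le12 .$$

For the second bound, $8-\delta P_1=(1-\delta)(8-16\delta+6.5\delta^2+4.5\delta^3)$, and the last factor exceeds $1$ on $[0,1]$.

Next, $20\delta^2\omega\le5\omega+15\delta\omega$, and $15w-140w^3\le1.9$ for all $w\ge0$. Taking $w=\delta\omega$, we get

$$\delta\omega P\le1.9+5\omega+8\omega^2+8\omega^3+12\omega^4.\tag{C8}$$

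In the other direction, $(12+5\delta)(1+\delta)/\delta\ge34$ and $(12+5\delta)(1+\delta)(3/\delta+8/3)\ge176$ on $(0,1]$. Thus

$$\frac{(12+5\delta)(1+\delta)J}{90\,\delta}\ge\frac{176+102(2\omega+\omega^2)}{90}\ge1.9+2\omega+\omega^2 .$$

Multiplying the last expression by $(1+\omega)^2(1+\frac23\omega+\omega^2)$ gives at least

$$1.9+7\omega+12\omega^2+14\omega^3+10\omega^4 .$$

On $[0,1]$ this dominates the right side of (C8). With (C7), this proves (C6), and hence Lemma 8 and Theorem 1. ∎

## References

[1] A. Pacco, A. Rosso and V. Ros, *Triplets of local minima in a high-dimensional random landscape: Correlations, clustering, and memoryless activated jumps*, arXiv:2410.18010.

[2] A. Pacco, *Exploring high-dimensional random landscapes: from spin glasses to random matrices, passing through simple chaotic systems*, arXiv:2510.23138.

[3] A. Auffinger, G. Ben Arous and J. Černý, *Random matrices and complexity of spin glasses*, Comm. Pure Appl. Math. **66**, 165 (2013).

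[4] E. Subag, *The complexity of spherical p-spin models: a second moment approach*, Ann. Probab. **45**, 3385 (2017), arXiv:1504.02251.

[5] A. Cavagna, I. Giardina and G. Parisi, *An investigation of the hidden structure of states in a mean-field spin-glass model*, J. Phys. A **30**, 7021 (1997).

[6] V. Ros, G. Biroli and C. Cammarota, *Complexity of energy barriers in mean-field glassy systems*, arXiv:1809.05440.

[7] J. Kent-Dobias, *Arrangement of nearby minima and saddles in the mixed spherical energy landscapes*, arXiv:2306.12779.

[8] E. Subag, *The geometry of the Gibbs measure of pure spherical spin glasses*, Invent. Math. **210**, 135 (2017).

[9] G. Ben Arous, E. Subag and O. Zeitouni, *Geometry and temperature chaos in mixed spherical spin glasses at low temperature: the perturbative regime*, arXiv:1804.10573.

[10] B. Huang and M. Sellke, *A constructive proof of the spherical Parisi formula*, arXiv:2311.15495.

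[11] A. Frieze, *On the independence number of random graphs*, Discrete Math. **81**, 171 (1990).

[12] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, Proc. 49th IEEE FOCS, 793 (2008).
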